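\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xd}{x^\dagger}
\newcommand{\he}{\hat\eta}
\newcommand{\diag}{{\rm diag}}

\begin{document}
\title{Sharp thresholds for truncated Krylov preconditioners\\ in frame-based image deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every step of the modified linearized Bregman algorithm requires the solution of a Tikhonov system with parameter $\alpha$. Cai, Donatelli, Bianchi and Huang proposed to replace this solve by a few steps of preconditioned conjugate gradients, and left the convergence of the resulting method open. We determine how far its regularization theory can go, for matrices and compact operators of norm at most one.

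For exact data one inner step suffices. For noisy data, with $\beta$ inner steps and preconditioned condition number at most $\kappa$, we compute the worst-case threshold that the constant of the discrepancy principle must exceed. Without an inner preconditioner there is a transition at $\beta_*=1/\sqrt{2\alpha}$. If $\beta<\beta_*$ and the constant is close to one, the error can tend to infinity as the noise vanishes, for a fixed injective operator and a fixed sparse solution. Every constant larger than one gives a regularization method if $\beta>\beta_*$ and no soft-thresholding is applied, or if $\beta\ge1.08\,\beta_*$ with any soft-thresholding parameter. For a three-pixel motion blur with the circulant preconditioner and small $\alpha$, we also construct data on which the proposed five-step method never stops. A different stopping rule, which costs one inner product, removes all these failures.
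\end{abstract}

\section{Introduction}

A blurred and noisy image is modeled by $g^\delta=Af+\eta$, where $\|\eta\|\le\delta$ and the matrix $A$ depends on the point spread function (PSF) and on the boundary conditions. This matrix is very ill-conditioned or singular, so regularization is needed. In the synthesis approach one writes $f=W^Tx$ with a tight frame, $W^TW=I$, and looks for a sparse $x$. With $K=AW^T$, the modified linearized Bregman algorithm (MLBA) of Cai, Osher and Shen \cite{COS} is
\begin{equation}\label{eq:outer}
z^{n+1}=z^n+K^Tt^n,\qquad x^{n+1}=S_\mu(z^{n+1}),\qquad z^0=x^0=0,
\end{equation}
where $S_\mu$ is componentwise soft-thresholding and $t^n$ solves
\begin{equation}\label{eq:inner}
(KK^T+\alpha I)\,t=r^n,\qquad r^n=g^\delta-Kx^n .
\end{equation}
The iteration is stopped by the discrepancy principle, that is, at the first index $n_\delta$ with
\begin{equation}\label{eq:dp}
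\|r^{n_\delta}\|\le\gamma\delta .
\end{equation}
For $\mu=0$ this is iterated Tikhonov regularization, for which every $\gamma>1$ is admissible \cite{EHN}.

For most boundary conditions and PSFs, no fast transform diagonalizes \eqref{eq:inner}. Cai, Donatelli, Bianchi and Huang \cite[Algorithm~2]{CDBH} therefore take as $t^n$ the result of at most five steps of the preconditioned conjugate gradient method (PCG), started from zero, with a block circulant circulant block (BCCB) preconditioner. The map $r^n\mapsto t^n$ is then nonlinear and the theory of \cite{COS} does not apply. The method converged in all the tests of \cite{CDBH}, which raises the question of how few inner steps can be guaranteed to work.

In this paper we answer this question, under the normalization $\|K\|\le1$ and in exact arithmetic. For exact data any number of inner steps gives convergence. For noisy data and the rule \eqref{eq:dp} we find three limits.
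\begin{enumerate}
\item[(1)] With $\beta$ inner steps and preconditioned condition number at most $\kappa$, the method is regularizing if $\gamma$ exceeds
\begin{equation}\label{eq:gstar}
\gamma_*=\Big(1+\frac{1+\alpha}{\alpha\,(T^2-1)}\Big)^{1/2},\qquad T=T_\beta\Big(\frac{\kappa+1}{\kappa-1}\Big),
\end{equation}
where $T_\beta$ is the Chebyshev polynomial. If $\gamma<\gamma_*$, there is a singular problem on which it never stops, for arbitrarily small noise (Theorem~\ref{th:pcg}).
\item[(2)] Without an inner preconditioner, the number of steps needed for all $\gamma>1$ to be admissible has the threshold $\beta_*=1/\sqrt{2\alpha}$. This is exact for $\mu=0$ and correct within $8\%$ for $\mu>0$. Below it, the error can tend to infinity as $\delta\to0$. Among the choices $\beta\ge2$, fixing $\gamma$ saves fewer than $2\gamma$ steps with respect to $\beta_*$ (Theorem~\ref{th:cg}).
\item[(3)] For a three-pixel motion blur on $m\times m$ images, $m\equiv2\pmod3$, with zero boundary conditions and the BCCB preconditioner, termination for a fixed $\gamma$ and all $\alpha$ requires of the order of $m$ inner steps. An exact solve needs no more, up to a constant factor (Theorem~\ref{th:blur}).
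\end{enumerate}

The closest earlier work is that of Jin and Lu \cite{JL}. They study a nonstationary form of \eqref{eq:outer} with exact solves, leave the rule \eqref{eq:dp} undecided, and prove regularization for a rule based on a weighted residual. Our repaired rule in Proposition~\ref{pr:rule} is the truncated form of theirs. The results of \cite[Section~5]{CDBH} and \cite{BB} concern exact solves with an approximate operator, and require $\mu=O(\delta)$. In inexact Newton methods \cite{Rieder} the inner conjugate gradient (CG) iteration is itself the regularizer, and its length is set by a tolerance. Hanke \cite{Hanke} showed that the discrepancy principle fails for the minimal error CG method, which formally is a single inner solve with $\alpha=0$. To our knowledge, no threshold for $\gamma$ or $\beta$ was known for the truncated iteration with $\alpha>0$, even when $\mu=0$.

Our examples use two classical ideas. One is the worst-case right-hand side for CG of Greenbaum \cite{Gr}. The other is the two-cycle of directions found by Forsythe \cite{Fo} for restarted CG on $\beta+1$ eigenvalues; see \cite{FLT,CST} for the present state of that subject. In Forsythe's setting the residuals always tend to zero. Here the inner and outer matrices differ by $\alpha I$, and this shift decides whether an undamped cycle exists.

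Section~\ref{s:alg} states the algorithm and treats exact data and the repaired rule. Section~\ref{s:dp} gives a criterion for the discrepancy principle. Results (1), (2) and (3) are proved in Sections~\ref{s:pcg}, \ref{s:cg} and~\ref{s:blur}, and Section~\ref{s:end} lists what remains open.

\section{MLBA with a Krylov subspace approximation}\label{s:alg}

Let $K$ be a compact operator from $\R^s$ or $\ell^2$ to a real Hilbert space, with $\|K\|\le1$. Fix $\alpha>0$ and $\mu\ge0$, and set
\[
B=KK^T,\qquad M=B+\alpha I,\qquad \Theta(x)=\mu\|x\|_1+\tfrac12\|x\|^2 ,
\]
where the first term of $\Theta$ is omitted if $\mu=0$. Exact data $g$ are assumed to have a preimage with finite $\Theta$, and $\xd$ is the solution of $Kx=g$ that minimizes $\Theta$. Noisy data satisfy $\|g^\delta-g\|\le\delta$. The preconditioner $N$ is self-adjoint, positive, bounded and boundedly invertible, and $\kappa>1$ is an upper bound for the ratio of the extreme points of the spectrum of $N^{-1}M$.

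\begin{algorithm}\label{alg}
Run \eqref{eq:outer}, where $t^n$ is obtained by $\beta_n\ge1$ steps of PCG from zero:
\begin{equation}\label{eq:gal}
t^n\in\mathcal K:={\rm span}\{(N^{-1}M)^jN^{-1}r^n:\ 0\le j<\beta_n\},\qquad r^n-Mt^n\perp\mathcal K .
\end{equation}
\end{algorithm}

The numbers $\beta_n$ may depend on the data in any way. Together with a stopping rule, the algorithm is called \emph{regularizing} if, for every $g$, it stops whenever $\delta>0$, and $x^{n_\delta}\to\xd$ along every sequence of data with $\delta\to0$. In the proofs we let the iteration continue past the stopping index.

Write $t=t^n$ and $r=r^n$. From \eqref{eq:gal} we get $\ip tr=\ip t{Mt}$, hence $\|t\|\le\|r\|/\alpha$. If $\beta_n\ge\beta$, the Chebyshev bound for PCG is $\|M^{-1}r-t\|_M\le T^{-1}\|M^{-1}r\|_M$, with $T$ as in \eqref{eq:gstar}. By Pythagoras' theorem,
\begin{equation}\label{eq:cheb}
(1-T^{-2})\ip r{M^{-1}r}\le\ip tr\le\ip r{M^{-1}r}.
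\end{equation}
Taking $\beta=1$, we always have $\ip tr\ge2c_*\|r\|^2$ with $c_*=c_*(\alpha,\kappa)>0$.

The conjugate $\Theta^*(z)=\frac12\|S_\mu(z)\|^2$ has the monotone, $1$-Lipschitz gradient $S_\mu$. As in \cite{JL}, errors are measured by the Bregman distance
\[
D(x,z)=\Theta(x)+\Theta^*(z)-\ip xz\ \ge\ \tfrac12\|x-S_\mu(z)\|^2 .
\]

\begin{lemma}\label{le:basic}
Let $\Theta(\hat x)<\infty$ and $\he=g^\delta-K\hat x$. Then
\begin{equation}\label{eq:basic}
D(\hat x,z^n)-D(\hat x,z^{n+1})\ \ge\ \ip t{r-\he-\tfrac12Bt}\ \ge\ \tfrac12\ip tr-\frac{\|\he\|^2}{2\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality follows from $\Theta^*(z^{n+1})\le\Theta^*(z^n)+\ip{x^n}{K^Tt}+\frac12\|K^Tt\|^2$ and $K(\hat x-x^n)=r-\he$. Since $\ip t{Bt}=\ip tr-\alpha\|t\|^2$, the middle term equals $\frac12\ip tr+\frac\alpha2\|t\|^2-\ip t\he$. Now complete the square.
\end{proof}

\begin{lemma}\label{le:conv}
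Consider a sequence of data with $\delta\to0$.
\begin{enumerate}
\item[(a)] If indices $n$ are chosen with $(n+1)(\|r^n\|^2+\delta^2)\to0$, then $D(\xd,z^n)\to0$. Here $\delta=0$ is allowed.
\item[(b)] For $\delta>0$ there are indices $n_0\le1/\delta$ with $D(\xd,z^{n_0})\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Summing \eqref{eq:basic} gives
\begin{equation}\label{eq:sum}
D(\xd,z^n)+c_*\sum_{j<n}\|r^j\|^2\le\Theta(\xd)+\frac{n\delta^2}{2\alpha}.
\end{equation}
Put $y^n=\sum_{j<n}t^j$, so that $z^n=K^Ty^n$. In case (a), \eqref{eq:sum} shows that $x^n$ is bounded and $\|y^n\|=O(\sqrt n)$. Therefore
\[
0\le D(\xd,z^n)=\Theta(\xd)-\Theta(x^n)-\ip{y^n}{g-Kx^n}=\Theta(\xd)-\Theta(x^n)+o(1).
\]
Every weak cluster point of $x^n$ solves $Kx=g$, so $\liminf\Theta(x^n)\ge\Theta(\xd)$ by weak lower semicontinuity. This proves (a). By \eqref{eq:sum}, $\min_{j\le1/\delta}(j+1)\|r^j\|^2=O(1/|\ln\delta|)$, so (b) follows from (a).
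\end{proof}

\begin{proposition}\label{pr:rule}
Let $\beta_n\ge1$ be arbitrary. For exact data, $x^n\to\xd$. For every $\gamma>1$, Algorithm~\ref{alg} is regularizing if it is stopped at the first $n$ with
\begin{equation}\label{eq:rule}
\alpha\ip{t^n}{r^n}\le\gamma^2\delta^2 .
\end{equation}
\end{proposition}
\begin{proof}
For exact data, $D(\xd,z^n)$ is nonincreasing, and $\liminf(n+1)\|r^n\|^2=0$ by \eqref{eq:sum}. So Lemma~\ref{le:conv}(a) applies along a subsequence, which is enough.

For $\delta>0$, each step before \eqref{eq:rule} holds decreases $D(\xd,z^n)$ by at least $(\gamma^2-1)\delta^2/(2\alpha)$. Hence the algorithm stops, and its stopping index is $o(\delta^{-2})$ by Lemma~\ref{le:conv}(b). The final residual is $O(\delta)$, so Lemma~\ref{le:conv}(a) applies again.
\end{proof}

\section{A criterion for the discrepancy principle}\label{s:dp}

We show that it suffices to examine a single step in which the noise is almost in the kernel of $K^T$.

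\begin{assumption}\label{as}
There are $\varepsilon,c>0$ and a function $V$ with $0\le V\le2D$ such that
\[
V(\hat x,z^n)-V(\hat x,z^{n+1})\ge c\|r^n\|^2
\]
whenever $\Theta(\hat x)<\infty$ and $\he=g^\delta-K\hat x$ satisfies
\begin{equation}\label{eq:H}
\|K^T\he\|\le\varepsilon\|r^n\|,\qquad \ip\he{r^n-\he}\ge-\varepsilon\|r^n\|^2,\qquad \gamma\|\he\|\le(1+\varepsilon)\|r^n\|.
\end{equation}
\end{assumption}

\begin{proposition}\label{pr:crit}
Under Assumption~\ref{as}, Algorithm~\ref{alg} with the rule \eqref{eq:dp} is regularizing.
\end{proposition}
\begin{proof}
Consider a sequence of data with bounded $\delta>0$. Attach to its terms indices $n_0$, numbers $L_0$ and integers $k$ such that, along the sequence,
\[
L_0\delta\to\infty,\qquad D(\xd,z^{n_0})=o(L_0\delta^2),\qquad k\to\infty .
\]
We claim that eventually $n_\delta\le n_0+2^kL_0$.

The claim implies the proposition. For fixed data, take a constant sequence with $n_0=0$ and $L_0=k$; this gives termination. If $\delta\to0$, take $n_0$ from Lemma~\ref{le:conv}(b), put $L_0=\delta^{-2}(D(\xd,z^{n_0})+\delta)^{1/2}$, and let $k$ grow so slowly that $2^kL_0\delta^2\to0$. Then $n_\delta\delta^2\to0$ and Lemma~\ref{le:conv}(a) applies.

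To prove the claim, let $x_L$ minimize $\frac12\|g^\delta-Kx\|^2+D(x,z^{n_0})/L$, and let $F(L)$ be the minimum. For $L\ge L_0$,
\[
0\le F(L)\le(\tfrac12+o(1))\delta^2,\qquad F(L)-F(2L)\ge\frac{D(x_L,z^{n_0})}{2L}.
\]
Hence some $L=2^jL_0$ with $0\le j<k$ has $D(x_L,z^{n_0})\le2L\delta^2/k$. Put $\hat x=x_L$ and $\ell=\lceil L/\sqrt k\rceil$. Then
\begin{equation}\label{eq:win}
\|\he\|\le(1+o(1))\delta,\qquad D(\hat x,z^{n_0})=o(\ell\delta^2),\qquad \ell=o(L).
\end{equation}

The optimality condition says that $\hat x=S_\mu(\hat z)$ with $\hat z=z^{n_0}+LK^T\he$. Thus
\[
L\|K^T\he\|_\infty\le2\mu+\|\hat x-x^{n_0}\|\le2\mu+o(\sqrt L\,\delta).
\]
So the vectors $K^T\he/\delta$ tend to zero componentwise. They lie in a compact set, and therefore $\|K^T\he\|=o(\delta)$.

Let $n_0\le n<n_0+\ell$. By \eqref{eq:basic} and \eqref{eq:win}, the sum of $\|r^j\|^2$ over this range of indices is $O(\ell\delta^2)$, whence $\|y^n-y^{n_0}\|=O(\ell\delta)$. The monotonicity of $S_\mu$ gives
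\[
0\le\ip{z^n-\hat z}{x^n-\hat x}=\ip{L\he-(y^n-y^{n_0})}{r^n-\he}.
\]
Hence $\ip\he{r^n-\he}\ge-o(\delta)\|r^n-\he\|$, uniformly in $n$.

Suppose that $\|r^n\|>\gamma\delta$ throughout this range, for infinitely many terms of the sequence. Then \eqref{eq:H} eventually holds throughout the range, and summation gives $c\ell\gamma^2\delta^2\le2D(\hat x,z^{n_0})$. This contradicts \eqref{eq:win}.
\end{proof}

\section{On the choice of the constant $\gamma$}\label{s:pcg}

\begin{theorem}\label{th:pcg}
Let $\alpha>0$, $\mu\ge0$, $\kappa>1$, $\beta\ge1$, and let $\gamma_*$ be given by \eqref{eq:gstar}.
\begin{enumerate}
\item[(i)] If $\gamma>\gamma_*$ and all $\beta_n\ge\beta$, then Algorithm~\ref{alg} with \eqref{eq:dp} is regularizing, for all $K$ and $N$ as in Section~\ref{s:alg}.
\item[(ii)] There are such matrices $K$ and $N$ of order $\beta+1$, a vector $g$, and data with $\delta\to0$, for which the choice $\beta_n=\beta$ gives $\|r^n\|\ge\gamma_*\delta$ for all $n$. In particular, the algorithm never stops if $\gamma<\gamma_*$.
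\end{enumerate}
\end{theorem}
\begin{proof}
(i) We verify Assumption~\ref{as} with $V=D$. Assume \eqref{eq:H} and put $w=r-\he$. The estimates are homogeneous, so we write them for $\|r\|=1$. Since $M^{-1}\he=\he/\alpha+O(\varepsilon)$ and $\ip\he w\ge-\varepsilon$,
\[
\ip r{M^{-1}r}\ge\frac{\|\he\|^2+2\ip\he w}{\alpha}+\frac{\|w\|^2}{1+\alpha}-O(\varepsilon)
\ge\frac{\|\he\|^2}\alpha+\frac{1-\|\he\|^2}{1+\alpha}-O(\varepsilon).
\]
By \eqref{eq:cheb},
\begin{equation}\label{eq:gain}
\ip tr-\frac{\|\he\|^2}\alpha\ge\frac{1-T^{-2}}{1+\alpha}\big(1-\gamma_*^2\|\he\|^2\big)-O(\varepsilon).
\end{equation}
As $\|\he\|\le(1+\varepsilon)/\gamma$, the right-hand side has a positive lower bound for small $\varepsilon$. Apply Lemma~\ref{le:basic} and Proposition~\ref{pr:crit}.

(ii) We first construct a residual at which the iteration stands still. Let
\[
p(\theta)=T^{-1}\,T_\beta\Big(\frac{\kappa+1-2\theta}{\kappa-1}\Big),
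\]
and let $1=\theta_0<\dots<\theta_\beta=\kappa$ be the points with $p(\theta_i)=(-1)^i/T$. Put $H=\diag(\theta_i)$, and choose $u$ with $u_i^2$ proportional to $1/(\theta_i\prod_{j\ne i}|\theta_i-\theta_j|)$. A divided difference of order $\beta$ annihilates polynomials of smaller degree. So $w=p(H)u$ is orthogonal to $Hu,\dots,H^\beta u$, and $v=u-w$ is the orthogonal projection of $u$ onto their span. Moreover $\|w\|=\|u\|/T$, so $\|v\|^2=(T^2-1)\|w\|^2$. Scale $u$ so that $\eta=\sqrt\alpha\,v$ has norm one, and set
\[
e=w/\|w\|,\qquad K=ee^T,\qquad N=\kappa M^{1/2}H^{-1}M^{1/2}.
\]
Then $M\le N\le\kappa M$. We rotate the coordinates so that $e$ is the first unit vector.

Let $t(r)$ be the result of $\beta$ PCG steps. By \eqref{eq:gal}, $M^{1/2}t(r)$ is the orthogonal projection of $M^{-1/2}r$ onto the span of $H^jM^{-1/2}r$, $1\le j\le\beta$. Now
\[
M^{1/2}u=\eta+a_*e,\qquad a_*^2=(1+\alpha)\|w\|^2=\gamma_*^2-1,
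\]
and so $t(\eta+a_*e)=v/\sqrt\alpha$, which is orthogonal to $e$.

It remains to reach this residual, or to stay above it, from a fixed $g$. Define
\[
\psi(a)=\ip e{t(\eta+ae)},\qquad F(a)=a-\psi(a).
\]
The map $t(\cdot)$ is homogeneous and continuous. Continuity is clear where the Krylov vectors are independent. Elsewhere the energy norm of the PCG error is zero, and it is upper semicontinuous, being an infimum of continuous functions.

We have $\psi(a_*)=0$. For $a>a_*$, the second inequality in \eqref{eq:basic} and \eqref{eq:gain} with $\varepsilon=0$ give $a\psi(a)-\psi(a)^2/2>0$, so $\psi(a)>0$. As $a\to\infty$, $\psi(a)/a$ tends to $\psi_\infty=\ip e{t(e)}$, which lies in $(0,1/(1+\alpha)]$ by \eqref{eq:cheb}. Hence $F(a)\to\infty$.

Some $b_0>a_*$ has all its $F$-iterates in $[a_*,\infty)$. Indeed, either $F$ maps $(a_*,\infty)$ into itself, or it takes the value $a_*$ there. Choose recursively $b_{k+1}>b_k$ with $F(b_{k+1})=b_k$. Then $b_k\to\infty$, because $F$ has no fixed point above $a_*$.

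Fix $R>0$ with $R\psi_\infty>\mu$, and take $g=Re$ and $g^\delta=g+\delta\eta$. The residuals have the form $r^n=\delta(\eta+a_ne)$. For small $\delta$ we have $a_0=R/\delta\ge a_*$ and $\ip e{z^1}=\delta\psi(R/\delta)>\mu$, so $a_1=F(R/\delta)+\mu/\delta$. By continuity there are $\delta_k\to0$ for which $a_1=b_k$. By induction, $\ip e{z^n}$ is nondecreasing and $a_{n+1}=F(a_n)\ge a_*$ for all $n\ge1$.
\end{proof}

For example, take $\beta=5$ and $\alpha=4\cdot10^{-4}$, the step limit and the parameter of the first experiment in \cite{CDBH}. Even a preconditioner with $\kappa=10$ then gives $\gamma_*\approx3.9$.

\section{On the size of the Krylov subspace}\label{s:cg}

In this section $N=I$, and $\beta_*=1/\sqrt{2\alpha}$. Since $\gamma_*>1$ for every $\beta$, Theorem~\ref{th:pcg} never covers all $\gamma>1$. For plain CG a finite number of steps does cover them.

\subsection{A sufficient number of steps}

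\begin{proposition}\label{pr:suff}
Let all $\beta_n\ge\beta$. Assume that $\sqrt3\,\alpha\beta^2>1$, or that $\mu=0$ and $2\alpha\beta^2>1$. Then Assumption~\ref{as} holds for every $\gamma>1$.
\end{proposition}
\begin{proof}
The polynomial
\[
\phi_0(\lambda)=\frac{1-T_\beta(1-2\lambda)}{2\alpha\beta^2\lambda}
\]
has degree $\beta-1$ and $\phi_0(0)=1/\alpha$. As $|T_\beta|\le1$ and $|T_\beta'|\le\beta^2$ on $[-1,1]$,
\[
0\le\phi_0(\lambda)\le\min\Big\{\frac1\alpha,\frac1{\alpha\beta^2\lambda}\Big\}\qquad(0\le\lambda\le1).
\]
Let $\phi=(1-\sigma)\phi_0+\sigma/\alpha$ with a small $\sigma>0$, so that $0<\phi\le\phi(0)=1/\alpha$ on $[0,1]$. In the first case take $\omega=1$ and $V=D$. In the second case take
\[
\omega=1+\alpha\phi,\qquad V(\hat x,z)=\tfrac12\ip{\hat x-z}{\omega(K^TK)(\hat x-z)},
\]
which lies between $D$ and $2D$. By Lemma~\ref{le:basic} in the first case, and by expansion in the second, the decrease of $V$ in one step is at least $\ip{\omega(B)t}{r-\he-\frac12Bt}$. Both $t$ and $\phi(B)r$ belong to $\mathcal K$, so by \eqref{eq:gal} this number equals
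\[
\Delta=\ip{\omega(B)t}{r-\he-\tfrac12Bt}-\ip{r-Mt}{t-\phi(B)r}.
\]

Assume \eqref{eq:H} with $\|r\|=1$, and put $w=r-\he$ and $u=t-\he/\alpha$. Since $B\he=O(\varepsilon)$,
\begin{equation}\label{eq:Delta}
\Delta=\ip{\omega(B)u}{w-\tfrac12Bu}-\ip{w-Mu}{u-\phi(B)w}+\frac{\omega(0)}\alpha\ip\he w+O(\varepsilon).
\end{equation}
In an eigenbasis of $B$, the first two terms are a sum of the scalar forms
\[
Q_\lambda(w,u)=\phi\,w^2+\big(\omega-1-(\lambda+\alpha)\phi\big)wu+\big(\lambda+\alpha-\tfrac12\lambda\omega\big)u^2 .
\]
We show that these are positive definite for $0\le\lambda\le1$ when $\sigma$ is small. In the second case
\[
Q_\lambda=\phi\,(w-\tfrac12\lambda u)^2+(\alpha+\tfrac12\lambda)(1-\tfrac12\lambda\phi)\,u^2,
\]
and $\lambda\phi_0\le1/(\alpha\beta^2)<2$. In the first case it is enough to check that
\[
\phi_0(\lambda)<\frac{2(\lambda+2\alpha)}{(\lambda+\alpha)^2}.
\]
For $\lambda<\sqrt3\,\alpha$ the right-hand side exceeds $1/\alpha$. For $\lambda\ge\sqrt3\,\alpha$ it equals $\frac2\lambda\big(1-\frac{\alpha^2}{(\lambda+\alpha)^2}\big)\ge\sqrt3/\lambda$, which exceeds $1/(\alpha\beta^2\lambda)$.

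By compactness, $Q_\lambda\ge cw^2$ on $[0,1]$ for some $0<c\le\omega(0)/(2\alpha)$. Now \eqref{eq:Delta} and \eqref{eq:H} give
\[
\Delta\ge c\big(\|w\|^2+2\ip\he w\big)-O(\varepsilon)=c\,(1-\|\he\|^2)-O(\varepsilon)\ge c\,(1-\gamma^{-2})-O(\varepsilon).\qedhere
\]
\end{proof}

\subsection{Undamped cycles}

Take nodes $0=\lambda_0<\lambda_1<\dots<\lambda_\beta\le1$. Write the values at $0$ of the Lagrange polynomials for $\lambda_1,\dots,\lambda_\beta$ as $(-1)^{i-1}b_i$. Then $b_i>0$ and $\Lambda:=\sum_ib_i\ge1$. Let $q$ be the polynomial of degree less than $\beta$ with
\[
1-\lambda_iq(\lambda_i)=(-1)^i,\qquad i=1,\dots,\beta .
\]
It vanishes at the nodes of even index $i\ge2$, so $q(0)=\sum_{i\ge1}b_iq(\lambda_i)>0$. We call the nodes \emph{admissible} if $\alpha q(0)<1$. In that case the numbers $p_i=1-(\lambda_i+\alpha)q(\lambda_i)$ satisfy
\[
p_0=1-\alpha q(0)>0,\qquad p_i=(-1)^i\big(1+\alpha q(\lambda_i)\big)\quad(i\ge1).
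\]
Put $c_0=1$, $c_i=(p_0b_i/|p_i|)^{1/2}$ for $i\ge1$, and $\Gamma^2=\sum_{i\ge0}c_i^2$. Lagrange's formula reads
\begin{equation}\label{eq:orth}
\sum_{i=0}^\beta c_i^2p_i\,\psi(\lambda_i)=0\qquad\text{for all polynomials $\psi$ of degree less than $\beta$}.
\end{equation}
Comparing with \eqref{eq:gal}, we see that $\beta$ steps of CG return $t=q(B)r$ when $B=\diag(\lambda_i)$ and $|r_i|=c_i$. Hence $r-Bt$ has the components $(-1)^ir_i$. A unit noise component in the kernel thus sustains a cycle of residuals of norm $\Gamma$. From $1/(1+x)\ge1-x$ we get
\begin{equation}\label{eq:Gamma}
\Gamma^2\ge1+\big(1-\alpha q(0)\big)\big(\Lambda-\alpha q(0)\big).
\end{equation}

\begin{lemma}\label{le:nodes}
If $\beta<\beta_*$, admissible nodes exist. For $\beta\ge2$ they can be chosen with $\Gamma^2>1+(\beta_*-\beta)^2/4$.
\end{lemma}
\begin{proof}
For $\beta=1$ take $\lambda_1=1$, so that $q=2$. For $\beta\ge2$ let $\lambda_i=\sin^2\frac{i\pi}{2\beta}$ for $i<\beta$, and let
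\[
U(\lambda)=\prod_{i=1}^{\beta-1}(1-\lambda/\lambda_i)=\beta^{-2}\,T_\beta'(1-2\lambda).
\]
Put $\theta=1-2\alpha\beta^2>0$, $\sigma=\theta/(2\alpha)$ and
\[
P(\lambda)=T_\beta(1-2\lambda)-\sigma\lambda U(\lambda).
\]
Then $P(\lambda_i)=(-1)^i$ for $i<\beta$ and $P(1)=(-1)^\beta(1+\sigma)$. So $P(\lambda_\beta)=(-1)^\beta$ for some $\lambda_\beta\in(\lambda_{\beta-1},1)$, and $\lambda_\beta>1/2$. For these nodes $P=1-\lambda q$. Hence $q(0)=2\beta^2+\sigma$ and $1-\alpha q(0)=\theta/2>0$.

The interpolant of degree less than $\beta$ of $P$ at $\lambda_1,\dots,\lambda_\beta$ has the value $-\Lambda$ at $0$. Subtracting it from $P$ therefore leaves $(1+\Lambda)U(\lambda)(1-\lambda/\lambda_\beta)$. Comparing leading coefficients gives $1+\Lambda=(2\beta+\sigma)\lambda_\beta$, so $\Lambda>1+\sigma/2$. By \eqref{eq:Gamma}, $\Gamma^2>1+\theta\sigma/4=1+(\theta\beta_*)^2/4$. Finally, $\theta\beta_*=(\beta_*^2-\beta^2)/\beta_*\ge\beta_*-\beta$.
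\end{proof}

Next we perturb the cycle. For $r_0=1$ and $|r_i|=c_ie^{\xi_i}$, with $\xi\in\R^\beta$ small, CG returns $\tilde q(B)r$ for a polynomial $\tilde q$ close to $q$. In the coordinates $\xi$, the map $r\mapsto r-Bt$ is
\[
\Phi(\xi)_i=\xi_i+\ln|1-\lambda_i\tilde q(\lambda_i)|,\qquad \Phi(0)=0 .
\]

\begin{lemma}\label{le:hyp}
For admissible nodes, $J=\Phi'(0)$ has no eigenvalue of modulus one.
\end{lemma}
\begin{proof}
Put $\tilde p_i=1-(\lambda_i+\alpha)\tilde q(\lambda_i)$ and $\xi_0=0$. The weights in \eqref{eq:orth} are unique up to a factor, so $\tilde p_i=k\,p_ie^{-2\xi_i}$ for a scalar $k$. Taking $\psi=\tilde q-q$ in \eqref{eq:orth} gives $k\sum_{i\ge0}\pi_ie^{-2\xi_i}=1$, where $\pi_0,\dots,\pi_\beta>0$ are proportional to $c_i^2p_i^2/(\lambda_i+\alpha)$ and have sum one. Also
\[
1-\lambda_i\tilde q(\lambda_i)=\frac{\alpha+\lambda_i\tilde p_i}{\lambda_i+\alpha},\qquad \alpha+\lambda_ip_i=(-1)^i(\lambda_i+\alpha).
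\]
With $\pi=(\pi_1,\dots,\pi_\beta)^T$, differentiation yields
\[
(J\xi)_i=\xi_i-2d_i(\xi_i-\pi^T\xi),\qquad d_i=\frac{\lambda_ip_i}{\alpha+\lambda_ip_i}>0 .
\]
Thus $I-J=2\,\diag(d_i/\pi_i)\,(\diag(\pi)-\pi\pi^T)$. Both factors are positive definite, the second because $\pi_0>0$. So the eigenvalues of $J$ are real and smaller than $1$.

Suppose that $J\xi=-\xi$ with $\xi\ne0$. Then $\xi_i=-\lambda_ip_i\,\pi^T\xi/\alpha$. So $\pi^T\xi\ne0$, and $\sum_{i\ge0}\pi_i(\alpha+\lambda_ip_i)=0$. But by \eqref{eq:orth} with $\psi=1+\alpha q$, this sum is a positive multiple of
\[
\sum_{i\ge0}(-1)^ic_i^2p_i^2=p_0^2-p_0\big(1+\alpha q(0)\big)=-2\alpha q(0)\,p_0\ne0 .\qedhere
\]
\end{proof}

\subsection{From cycles to divergence}

A cycle does not yet contradict regularization. The operator may be injective, and the iteration must get to the cycle from a fixed $g$ as $\delta\to0$. We deal with both points by a form of the standard shadowing argument; cf.\ \cite{Pa}. We write $|\cdot|$ for the maximum norm.

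\begin{lemma}\label{le:shadow}
If a matrix $J$ has no eigenvalue of modulus one, there is $\chi>0$ with the following property. Let $0<a_n\le a_{n+1}\le(1+\chi)a_n$. Let $f_n(\zeta^0,\dots,\zeta^n)$ be continuous, with $|f_n|\le\chi a_n$, on the set where all $|\zeta^j|\le a_j$. Then some sequence with $|\zeta^n|\le a_n$ satisfies $\zeta^{n+1}=J\zeta^n+f_n$ for all $n\ge0$.
\end{lemma}
\begin{proof}
Let $P_s$ and $P_u$ be the stable and unstable spectral projections of $J$. Put $G_k=J^kP_s$ for $k\ge0$ and $G_k=-J^kP_u$ for $k<0$, where $J$ is inverted on the range of $P_u$. These matrices decay geometrically, so we can choose $\chi$ with $\chi\sum_k|G_k|(1+\chi)^{|k|+1}\le1$. The map $(\zeta^n)\mapsto(\sum_{j\ge0}G_{n-1-j}f_j)$ sends the product of the balls $|\zeta^n|\le a_n$ into itself. By dominated convergence it is continuous in the product topology. The Schauder--Tychonoff theorem gives a fixed point, which solves the recursion.
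\end{proof}

\begin{proposition}\label{pr:blow}
Let $K$ have infinite rank. If $\mu>0$, let $K$ also be diagonal with positive entries. Suppose that $\lambda_1,\dots,\lambda_\beta$ are admissible nodes and are eigenvalues of $B$. Let $\beta_n=\beta$ and $1<\gamma<\Gamma$. Then there are a fixed $\xd$, which is a combination of $\beta+1$ singular vectors, and data with $\delta\to0$, such that \eqref{eq:dp} stops the algorithm and $\|x^{n_\delta}\|\to\infty$.
\end{proposition}
\begin{proof}
We use two further eigenvalues $\epsilon>\epsilon'>0$ of $B$. The first carries a part of the signal and will be fixed. The second carries the noise and will tend to zero. Components refer to singular vectors of $K$, with the labels $0$ for $\epsilon$, $*$ for $\epsilon'$, and $i$ for $\lambda_i$. In this proof $\lambda_0$ stands for $\epsilon$. The data will have no other components, and then neither do the iterates. Their components will be nonnegative, with $r_0^0=R\ge1/\epsilon$ and $r_*^0=\nu$. We describe a residual by
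\[
\rho=(r_0^2+r_*^2)^{1/2},\qquad \varphi=r_*^2/\rho^2,\qquad |r_i|=\rho\,c_ie^{\xi_i}\quad(1\le i\le\beta).
\]

\emph{Step 1: one iteration.} For the moment we replace $S_\mu(z^n)_i$ by $z_i^n-\mu$ for $0\le i\le\beta$ and $n\ge1$; this is justified in Step~4. If $\tilde q$ is the CG polynomial at step $n$, then
\[
r_i^{n+1}=(1-\lambda_i\tilde q(\lambda_i))\,r_i^n,\qquad r_*^{n+1}=(1-\vartheta_n\epsilon'\tilde q(\epsilon'))\,r_*^n,
\]
with an additional term $\mu\sqrt{\lambda_i}$ in the first formula when $n=0$. Here $\vartheta_n\in[0,1]$ is a difference quotient of $S_\mu$. The polynomial $\tilde q$ is a smooth function of the moments
\[
(1-\varphi)\epsilon^j+\varphi\,\epsilon'^{\,j}+\sum_{i\ge1}c_i^2e^{2\xi_i}\lambda_i^j,\qquad 0\le j<2\beta,
\]
and these differ by $O(\epsilon\varphi)$ from their values at $\varphi=0$.

Take $\chi$ from Lemmas~\ref{le:hyp} and~\ref{le:shadow}. Fix $a>0$ with $\Gamma e^{-2a}>\gamma$, so small that on the ball $|\xi|\le2a$, for $\epsilon=0$, we have $|\Phi'-J|<\chi/2$ and $q(0)/2<\tilde q(0)<1/\alpha$. If $\epsilon$ is small and then $R$ is large, the following holds as long as $|\xi^n|\le2a$.
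\begin{enumerate}
\item[(a)] Each step multiplies $r_*$ by a number in $[1-\epsilon/\alpha,1]$, and $r_0$ by a number in $[1-\epsilon/\alpha,\sigma]$, where $\sigma=1-\epsilon q(0)/2<1$.
\item[(b)] Let $\Psi_n$ be the update of $\xi$ at step $n$ when $\nu=0$. For $n\ge1$ it is a fixed map $\Phi_\epsilon$, which is smooth in $(\xi,\epsilon)$ and has $\Phi_0=\Phi$. Moreover $\Psi_0-\Phi_\epsilon=O(1/R)$ in $C^1$, and $|\Psi_n'-J|\le\chi/2$ for all $n$.
\item[(c)] For every $\nu$ we have $\xi^{n+1}=\Psi_n(\xi^n)+E_n$ with $|E_n|\le C_1\epsilon\varphi_n$, where $C_1$ does not depend on $\epsilon,\epsilon',R,\nu$.
\end{enumerate}
Statements (a) and (b) follow by continuity. For (c), note that $\tilde q$ changes by $O(\epsilon\varphi_n)$. The ratio $\rho_{n+1}^2/\rho_n^2$ is the mean of the squares of the multipliers of $r_0$ and $r_*$, with weights $1-\varphi_n$ and $\varphi_n$, so by (a) it also changes by $O(\epsilon\varphi_n)$. Finally, $1/\rho_0=\sqrt{1-\varphi_0}/R$, so the relative size of the additional terms at $n=0$ changes by $O(\varphi_0/R)=O(\epsilon\varphi_0)$.

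We now fix $\epsilon$ so small that also $C_1\epsilon\le a\chi/2$, that $(1-\epsilon/\alpha)^{-2}\le1+\chi$, and that $\Phi_\epsilon$ has a fixed point $\xi_\epsilon$ with $|\xi_\epsilon|\le a/2$. The last requirement can be met by the implicit function theorem.

\emph{Step 2: the exact data.} Choose $0<a'\le a/2$ with $\sigma e^{2a'}<1$, and fix $R$ so large that $|\Psi_0-\Phi_\epsilon|\le\chi a'/2$. Lemma~\ref{le:shadow} with $a_n=a'$ gives a sequence with $\bar\xi^{n+1}=\Psi_n(\bar\xi^n)$ and $|\bar\xi^n-\xi_\epsilon|\le a'$. Define $g$ by $g_0=R$, $g_i=Rc_ie^{\bar\xi_i^0}$ and $g_*=0$. It does not depend on $\epsilon'$ or $\nu$.

\emph{Step 3: the noisy data.} Let $\nu>0$. Any prescribed $\xi^0,\dots,\xi^n$ in the ball determine, recursively and continuously, the polynomials $\tilde q$, the components $0$ and $*$ of the iterates, and $E_n$. By (a), $\varphi_n\le a_n/a$, where
\[
a_n=a\min\{1,\nu^2(1+\chi)^n\}.
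\]
Apply Lemma~\ref{le:shadow} with $\zeta^n=\xi^n-\bar\xi^n$ and $f_n=\Psi_n(\xi^n)-\Psi_n(\bar\xi^n)-J\zeta^n+E_n$. Its hypothesis holds by (b) and (c). We obtain an orbit with $|\xi^n-\bar\xi^n|\le a_n$, and we let $g^\delta$ be its initial residual. Since $a_0\le a\nu^2$ and $\rho_0=R+O(\nu^2)$,
\[
\delta:=\|g^\delta-g\|=\nu\,(1+o(1))\qquad\text{as }\nu\to0,\text{ uniformly in }\epsilon'.
\]

\emph{Step 4: the thresholding.} For $0\le i\le\beta$ and $n\ge1$, (a) gives
\[
|r_i^n|/r_i^0\le(\sigma^n+\nu)\,e^{2a'+2a_n}.
\]
For small $\nu$ this is less than one for all $n\ge1$. Indeed, for large $n$ we use $2a'+2a_n\le3a$. For the finitely many other $n$ we use $\sigma e^{2a'}<1$ and the fact that $a_n\to0$ with $\nu$. So $x_i^n=(r_i^0-r_i^n)/\sqrt{\lambda_i}>0$, that is, $z_i^n>\mu$. The orbit is therefore an orbit of Algorithm~\ref{alg}.

\emph{Step 5: the error.} The vector $g^\delta$ is itself exact data for some solution. So $r^n\to0$ by Proposition~\ref{pr:rule}, and the algorithm stops. At all times $\|r^n\|\ge\Gamma e^{-2a}r_*^n$. Hence $r_*^{n_\delta}\le\gamma e^{2a}\delta/\Gamma\le(1-c)\nu$ for a constant $c>0$ and small $\nu$. It follows that
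\[
x_*^{n_\delta}=(\nu-r_*^{n_\delta})/\sqrt{\epsilon'}\ge c\,\nu/\sqrt{\epsilon'} .
\]
Let $\epsilon'\to0$ and take $\nu=(\epsilon')^{1/4}$.
\end{proof}

\begin{theorem}\label{th:cg}
Consider Algorithm~\ref{alg} with $N=I$, $\beta_n=\beta$ and the rule \eqref{eq:dp}, and let $\beta_*=1/\sqrt{2\alpha}$.
\begin{enumerate}
\item[(i)] Suppose that $\mu=0$ and $\beta>\beta_*$, or that $\mu\ge0$ and $\beta>(4/3)^{1/4}\beta_*$. Then the algorithm is regularizing for every $\gamma>1$ and every compact $K$ with $\|K\|\le1$.
\item[(ii)] Let $\mu\ge0$ and $\gamma>1$. Suppose that $\beta<\beta_*$ and $\gamma$ is close enough to one, or that
\[
2\le\beta\le\beta_*-2\sqrt{\gamma^2-1}.
\]
Then there are an injective compact $K$ with $\|K\|\le1$, a finitely supported $\xd$, and data with $\delta\to0$ such that $\|x^{n_\delta}-\xd\|\to\infty$.
\item[(iii)] Let $\mu=0$, $\beta\ge1$ and $1<\gamma<\sqrt2$. For every compact $K$ of infinite rank with $\|K\|\le1$, and all sufficiently small $\alpha$, there are $\xd$ and data with $\delta\to0$ such that $\|x^{n_\delta}-\xd\|\to\infty$.
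\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Propositions~\ref{pr:crit} and~\ref{pr:suff}. For (ii), take the nodes of Lemma~\ref{le:nodes}, for which $\Gamma>\gamma$, and apply Proposition~\ref{pr:blow} to $K=\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_\beta},\frac12,\frac13,\dots)$. For (iii), take any $\beta$ distinct positive eigenvalues of $B$. Since $q$ does not depend on $\alpha$, they are admissible for small $\alpha$. By \eqref{eq:Gamma}, $\liminf_{\alpha\to0}\Gamma^2\ge1+\Lambda\ge2$, so Proposition~\ref{pr:blow} applies.
\end{proof}

For $\alpha=4\cdot10^{-4}$ and $\mu=0$, for instance, $36$ steps are safe for every $\gamma>1$, and $35$ are not.

\section{An example with the BCCB preconditioner}\label{s:blur}

The preconditioner in Theorem~\ref{th:pcg}(ii) was built for the purpose. We now take the one used in \cite{CDBH}. On $m\times m$ images, consider the diagonal motion blur
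\[
(Af)(i,j)=\tfrac13\big(f(i-1,j-1)+f(i,j)+f(i+1,j+1)\big)
\]
with zero boundary conditions. Let $C$ be the same blur with periodic boundary conditions, and let $N=CC^T+\alpha I$. The inner rule of \cite{CDBH} is
\begin{equation}\label{eq:five}
\beta_n=\min\{5,\beta_{\rm tol}\},
\end{equation}
where $\beta_{\rm tol}$ is the number of steps needed to reach $\|r-Mt\|_{N^{-1}}\le10^{-3}\|r\|_{N^{-1}}$.

\begin{theorem}\label{th:blur}
Let $m\equiv2\pmod3$, and assume one of the following:
\begin{enumerate}
\item[(i)] $\beta_n=\beta\le(m-5)/3$ and $\gamma<\sqrt{m-5}$;
\item[(ii)] $\beta_n$ is given by \eqref{eq:five}, $m\ge248$ and $\gamma\le13$.
\end{enumerate}
Then for every sufficiently small $\alpha$ there are data $g^\delta=Af+\eta$, with a real-valued image $f$ and $\delta=\|\eta\|>0$, such that $x^n=0$ and $\|r^n\|>\gamma\delta$ for all $n$. This holds for every tight frame $W$ and every $\mu\ge0$.
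\end{theorem}
\begin{proof}
The matrices $A$ and $C$ are symmetric, and they act separately on each wrapped diagonal of the image. The matrix $C$ is nonsingular because $3\nmid m$. For $h\in\{3,6,\dots,m-5\}$, take the wrapped diagonal made of the superdiagonal of length $h-1$ and the subdiagonal of length $m-h+1$. There $A$ is the direct sum of two matrices $\frac13{\rm tridiag}(1,1,1)$, and such a matrix is singular exactly when its order is $2$ modulo $3$. So the kernel of $A$ on this diagonal is spanned by
\[
v_h=(1,-1,0,\ 1,-1,0,\ \dots,\ 1,-1\mid0,\dots,0).
\]
We have $Cv_h=\frac13(e_m-e_h)$, and therefore
\begin{equation}\label{eq:norms}
\|v_h\|^2=\frac{2h}3,\qquad\|Cv_h\|^2=\frac29,\qquad\|C^2v_h\|^2=\frac2{27},\qquad\|\Pi C^2v_h\|^2=\frac2{27h},
\end{equation}
where $\Pi$ is the orthogonal projection onto $\ker A$.

Choose $\beta$ values of $h$ and nonzero numbers $c_h$, and put $v=\sum_hc_hv_h$. We look for a right-hand side $r$ for which $\beta$ PCG steps return $v$. The matrix $G=N^{-1}M/\alpha$ is self-adjoint in the $N$-inner product. Let $\nu$ be its spectral measure for the vector $v$ in that inner product.

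As $\alpha\to0$, $\alpha G$ tends to $C^{-2}A^2$, which has $0$ as a simple eigenvalue on each chosen diagonal. So on that diagonal all eigenvalues of $G$ tend to infinity, except for one, $\theta_h$, whose eigenvector $\tilde v_h$ tends to $v_h$. From $Mv_h=\alpha v_h$ we get $\ip{v_h}{\tilde v_h}=\theta_h\ip{v_h}{N\tilde v_h}$. By \eqref{eq:norms}, $\theta_h\to3h$ and $\nu(\{\theta_h\})\to2c_h^2/9$. Moreover,
\[
\int\theta\,d\nu=\|v\|^2=\sum_h3h\cdot\tfrac29c_h^2 ,
\]
so the large eigenvalues contribute $o(1)$ to this integral.

Let $Q$ be a polynomial of degree less than $\beta$ without zeros on the support of $\nu$, and put $r=\alpha N\,Q(G)^{-1}v$. Then $v$ lies in the Krylov subspace generated from $r$, and the orthogonality condition in \eqref{eq:gal} for $t=v$ is
\begin{equation}\label{eq:Q}
\int\frac{(1-\theta Q(\theta))\,\theta^j}{Q(\theta)^2}\,d\nu(\theta)=0,\qquad0\le j<\beta .
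\end{equation}
Define $Q_0$ by $1-\theta Q_0(\theta)=\prod_h(1-\theta/(3h))$. Its degree is exactly $\beta-1$, and $Q_0(3h)=1/(3h)$. Uniformly for $Q$ near $Q_0$, the integrands in \eqref{eq:Q} are $O(\theta)$ at infinity. So the left-hand sides converge, uniformly near $Q_0$, to those for the measure with masses $2c_h^2/9$ at the points $3h$. The limit system vanishes at $Q_0$, and its Jacobian there is the negative definite matrix $\big(-\frac29\sum_hc_h^2(3h)^{3+i+j}\big)_{i,j}$. By the stability of the Brouwer degree, \eqref{eq:Q} has a solution $Q_\alpha\to Q_0$ for all small $\alpha$.

For this solution $r/\alpha\to\sum_h3hc_hC^2v_h$, and \eqref{eq:norms} gives
\begin{equation}\label{eq:ratio}
\frac{\|r\|^2}{\|\Pi r\|^2}\longrightarrow\frac{\sum_hc_h^2h^2}{\sum_hc_h^2h}.
\end{equation}
Take $g^\delta=r$ and $\eta=\Pi r$, so that $g^\delta-\eta$ is in the range of $A$. Then $t^0=v$ and $K^Tt^0=WAv=0$. By induction $z^n=0$ and $r^n=r$ for all $n$.

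In case (i), include $h=m-5$ and make its coefficient large. The limit in \eqref{eq:ratio} is then arbitrarily close to $m-5$.

In case (ii), take $h=3,9,27,81,243$ and $c_h=1$. The limit is $66429/363=183>13^2$. It remains to show that the tolerance is not reached before the fifth step. After at most four steps, the squared relative residual is $\int p^2Q_\alpha^{-2}d\nu\big/\int Q_\alpha^{-2}d\nu$ for a polynomial $p$ of degree at most four with $p(0)=1$. For five nodes in geometric progression with ratio $3$, the absolute values at $0$ of the Lagrange polynomials are less than $1.78$, $0.88$, $0.11$, $0.01$ and $0.01$. Their sum is less than $3$, so $|p(\theta_h)|>1/3$ for some $h$. The relative weight of $\theta_h$ tends to $h^2/66429\ge9/66429$. For small $\alpha$, the relative residual therefore exceeds $1/258>10^{-3}$.
\end{proof}

The order of $\beta$ in (i) cannot be improved. The matrices $A$ and $C$ differ only in the rows of boundary pixels, so $M-N$ has rank less than $8m$ and PCG is exact after $8m$ steps. Further steps change nothing, so Theorem~\ref{th:pcg}(i) then applies with every $\gamma>1$.

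\section{Conclusion}\label{s:end}

Truncating the inner solve of the MLBA never destroys convergence for exact data, but it can destroy the regularizing effect of the discrepancy principle. We have found the worst-case threshold for $\gamma$ with a general preconditioner, and the threshold for $\beta$ without one. The rule \eqref{eq:rule} is free of both restrictions.

The counterexamples use specially chosen noise, so they do not conflict with the good experimental results in \cite{CDBH}. Theorem~\ref{th:blur} gives no explicit bound on $\alpha$, and its image is not required to be nonnegative. We have not decided the critical cases $\gamma=\gamma_*$ and $\beta=\beta_*$, nor the range $\beta_*<\beta\le(4/3)^{1/4}\beta_*$ when $\mu>0$. The behavior under random noise is also open.

\end{document}
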